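# Sandwiching Uniform Random Multigraphs with Fixed Degree Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a uniformly random loopless multigraph on $n$ nodes with given degrees to multigraphs with independent edge multiplicities. We assume that the minimum degree is much larger than $\log n$, and that the number of edges avoiding the node of largest degree is much larger than $n\log n$. The degrees may otherwise be arbitrarily large and uneven. We prove that, with probability $1-o(1)$, the uniform multigraph lies entrywise between two matrices of independent geometric variables whose means are $1\pm\epsilon$ times its own. The only exceptions are certain "condensed" pairs, each of which contains the node of largest degree or joins two of the $\lceil\log^4n\rceil$ nodes of largest degree. The simple graph obtained by collapsing parallel edges lies, without exceptions, between two Chung–Lu graphs whose weights are $1\pm\epsilon$ times an estimator proposed by Chodrow. The condition on the minimum degree is best possible, already for regular sequences. The proof uses a Markov process that removes bundles of parallel edges and always leaves a uniform multigraph behind.

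## 1. Introduction

Records of repeated interactions, such as emails or face-to-face contacts, form multigraphs. To decide whether a feature of such data is explained by the degrees alone, one compares it with the uniform distribution $\eta_{\mathbf d}$ on the set $\mathcal G_{\mathbf d}$ of loopless multigraphs with degree sequence $\mathbf d$ [11]. The degree constraints make the edges dependent, so the comparison is usually made by simulation. Much of random graph theory, on the other hand, concerns independent edges. When can $\eta_{\mathbf d}$ be replaced by a model with independent edges?

We need some notation to describe what is known. Order the nodes so that $d_1\ge\dots\ge d_n$, and let $m=\frac12\sum_id_i$. We identify a multigraph with its adjacency matrix $\mathbf W$ and write $w_e=w_{ij}$ for a pair $e=\{i,j\}$. The *collapsed graph* $\mathbf X$ has entries $x_e=\mathbb 1(w_e\ge1)$, degrees $b_i$, and $y$ edges. Under $\eta_{\mathbf d}$, set
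$$\omega_e\triangleq\mathbb E[w_e],\qquad\chi_e\triangleq\mathbb E[x_e],\qquad\beta_i\triangleq\mathbb E[b_i],\qquad\psi\triangleq\mathbb E[y].$$
Geometric variables take values in $\{0,1,2,\dots\}$. Inequalities between vectors or matrices are entrywise, and limits are taken as $n\to\infty$.

Chodrow [6] used the stationarity conditions of an edge-swap chain to obtain the approximations
$$\chi_{ij}\approx f_{ij}(\boldsymbol\beta)\triangleq\frac{\beta_i\beta_j}{\sum_k\beta_k},\qquad\omega_e\approx\frac{\chi_e}{1-\chi_e},\qquad\operatorname{var}(w_e)\approx\omega_e(1+\omega_e).\tag{1.1}$$
He proposed to estimate $\boldsymbol\beta$ by solving
$$\sum_{j\ne i}\hat\omega_{ij}=d_i\quad(1\le i\le n),\qquad\text{where }\hat\omega_{ij}\triangleq\frac{f_{ij}(\hat{\boldsymbol\beta})}{1-f_{ij}(\hat{\boldsymbol\beta})}.\tag{1.2}$$
The first formula in (1.1) is the edge probability of a Chung–Lu graph [7], and the other two are moments of a geometric variable. This suggests that $\mathbf X$ as a whole resembles a Chung–Lu graph, and that $\mathbf W$ as a whole resembles a matrix of independent geometric variables. Statements about single entries cannot establish this, and do not control global features such as distances or the size of an epidemic.

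One line of earlier work studies the geometric model as a maximum entropy distribution [2, 17]. For contingency tables with smooth or tame margins, it predicts sums over large sets of entries, and events of sufficiently small probability transfer from it to the uniform model [2, 20]. Related results for Poisson tables appear in [9]. Mildly uneven margins can already force a few entries to be very large [8]. For multigraphs with $d_1=o(m^{1/3})$, asymptotic enumeration is available [16].

A second line seeks couplings. Kim and Vu [19] conjectured that a random simple regular graph of degree $\gg\log n$ can be sandwiched between two binomial random graphs of asymptotically equal density. After progress including [10, 14], the conjecture was proved by Behague, Iľkovič and Montgomery [3]. These results concern simple graphs with equal or nearly equal degrees. We know of no earlier sandwich for uniform multigraphs, even regular ones.

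Here we construct one under the single assumption
$$\frac1{\log n}\min\Big\{d_n,\ \frac{m-d_1}{n}\Big\}\longrightarrow\infty.\tag{1.3}$$
The number $m-d_1$ counts the edges that avoid node 1. For fixed $\epsilon>0$, with probability $1-o(1)$, we obtain
$$\mathrm{CL}\big((1-\epsilon)\hat{\boldsymbol\beta}\big)\ \subseteq\ \mathbf X\ \subseteq\ \mathrm{CL}\big((1+\epsilon)\hat{\boldsymbol\beta}\big),\tag{1.4}$$
where $\mathrm{CL}(\mathbf a)$ contains each pair $\{i,j\}$ independently with probability $\min\{1,f_{ij}(\mathbf a)\}$. We also sandwich the multiplicities themselves, however large, between independent geometric variables with means $(1\pm\epsilon)\omega_e$. This second statement excludes the condensed pairs defined below.

### 1.1. Outline

Section 2 states the results and collects estimates valid for all degree sequences. Section 3 introduces a process that reveals $\mathbf W$ and shows that its jump rates are nearly deterministic. Section 4 treats the sparse multigraph left over by this process and builds the coupling. Section 5 identifies the weights with $\hat{\boldsymbol\beta}$, and Section 6 discusses consequences and limitations. Three lemmas are proved in the appendices.

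## 2. Uniform and Independent Multigraph Models

### 2.1. Statement of Results

**Definition 2.1 (Condensed Pairs).** Fix a constant $L\ge32$ and let $r=\lceil\log^4n\rceil$. A pair $e$ is *condensed* if $\omega_e>L$ and every set of $r$ nodes containing $e$ contains a pair $e'$ with $\omega_{e'}<\omega_e/L$.

No pair is condensed if all means are at most $L$, or if all are within a factor $L$ of one another. In particular, regular sequences have no condensed pairs at any density.

**Theorem 2.2 (Sandwich for $\mathbf W$).** *Assume (1.3), and fix $\epsilon\in(0,1)$ and $L\ge32$. Let each of $\mathbf W^-$ and $\mathbf W^+$ have independent multiplicities, distributed as follows.*

- *If $e$ is not condensed, then $w_e^\pm$ is geometric with mean $(1\pm\epsilon)\omega_e$.*
- *If $e$ is condensed, then $w_e^-$ is geometric with mean $(1-\epsilon)L$, and $w_e^+=\infty$.*

*There is a coupling with $\mathbf W\sim\eta_{\mathbf d}$ in which $\mathbf W^-\le\mathbf W\le\mathbf W^+$ with probability $1-o(1)$. Every condensed pair contains node 1 or is contained in $\{1,\dots,r\}$.*

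If $n\ge3$, $d_n>0$ and $d_1<m$, then (1.2) has a positive solution with $f_{ij}(\hat{\boldsymbol\beta})<1$ for all $i\ne j$. Indeed, (1.2) is a reparametrization of the maximum entropy equations of [17]. From now on $\hat{\boldsymbol\beta}$ denotes such a solution.

**Theorem 2.3 (Computable Parameters).** *Assume (1.3) and fix $\epsilon\in(0,1)$.*

*(a) Uniformly in $i$, we have $\hat\beta_i=(1+o(1))\beta_i$.*

*(b) There is a coupling in which (1.4) holds with probability $1-o(1)$.*

*(c) If $\max_e\hat\omega_e=O(1)$, then the sandwich of Theorem 2.2 holds with $w_e^\pm$ geometric of mean $(1\pm\epsilon)\hat\omega_e$ for every pair $e$.*

The logarithm in (1.3) is needed. Let $\mathbf d$ be regular of degree $d=\lceil C\log n\rceil$, and choose $\lceil n^{2/3}\rceil$ nodes. In $\mathbf W^-$, their numbers of neighbors among the other nodes are independent binomial variables of mean $(1-\epsilon-o(1))d$. If $\epsilon$ is small in terms of $C$, each exceeds $d$ with probability at least $n^{-1/2}$. Hence $\mathbf W^-\le\mathbf W$ fails with probability $1-o(1)$.

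Exceptional pairs are also needed. If $d_1=d_2=n^2$ and all other degrees equal $2\lceil\log^2n\rceil$, then (1.3) holds. However, $w_{12}=(1+o(1))n^2$ deterministically, so $w_{12}$ is far from geometric.

### 2.2. Changing the Degree Sequence

Let $N(\mathbf c)=|\mathcal G_{\mathbf c}|$, and call $\mathbf c$ *feasible* if $N(\mathbf c)>0$. A nonnegative integer sequence is feasible exactly when its sum $2m(\mathbf c)$ is even and no entry exceeds $m(\mathbf c)$. We write $\mathbb P_{\mathbf c}$, $\mathbb E_{\mathbf c}$, $\beta_i(\mathbf c)$ and so on for quantities under $\eta_{\mathbf c}$, and omit $\mathbf c$ when it equals $\mathbf d$.

We start from a conditioning identity used in [6]. For any multigraph $\mathbf H$,
$$\mathbb P_{\mathbf c}(\mathbf W\ge\mathbf H)=\frac{N(\mathbf c-\deg\mathbf H)}{N(\mathbf c)},\qquad\text{and given this event, }\ \mathbf W-\mathbf H\sim\eta_{\mathbf c-\deg\mathbf H}.\tag{2.1}$$
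In particular, if $\mathbf 1_e$ is the indicator vector of $e$, then
$$q_e(t;\mathbf c)\triangleq\mathbb P_{\mathbf c}(w_e\ge t)=N(\mathbf c-t\mathbf 1_e)/N(\mathbf c).$$
For distinct $i,j,k,\ell$, it also follows that
$$\mathbb P_{\mathbf c}(w_{ij}\ge t,\ w_{k\ell}\ge t)=\mathbb P_{\mathbf c}(w_{ik}\ge t,\ w_{j\ell}\ge t).\tag{2.2}$$

Let $D(\mathbf W,\mathbf W')\triangleq\max_i\sum_j(w'_{ij}-w_{ij})_+$, the largest total increase in any row.

**Lemma 2.4.** *(a) For feasible $\mathbf c$ and $\mathbf c'$, we can couple $\mathbf W\sim\eta_{\mathbf c}$ and $\mathbf W'\sim\eta_{\mathbf c'}$ so that $D(\mathbf W,\mathbf W')$ and $D(\mathbf W',\mathbf W)$ are at most $\|\mathbf c-\mathbf c'\|_1$.*

*(b) Suppose $\mathbf H$ has $h$ edges and $\mathbb P_{\mathbf c}(\mathbf W\ge\mathbf H)>0$. We can couple $\mathbf W\sim\eta_{\mathbf c}$ and $\tilde{\mathbf W}\sim\eta_{\mathbf c}(\,\cdot\mid\mathbf W\ge\mathbf H)$ so that $D(\mathbf W,\tilde{\mathbf W})$ and $D(\tilde{\mathbf W},\mathbf W)$ are at most $2h$.*

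The proof repeatedly conditions two independent samples on their sum. This device is known as folding [4, 13]. Related monotonicity results for urn models appear in [5, 18].

*Proof.* Let $Q$ be a product of finite integer intervals, one for each pair, that meets both $\mathcal G_{\mathbf c}$ and $\mathcal G_{\mathbf c'}$. Draw independent uniform elements of $Q\cap\mathcal G_{\mathbf c}$ and $Q\cap\mathcal G_{\mathbf c'}$, let $\mathbf S$ be their sum, and put $Q'=Q\cap(\mathbf S-Q)$. Given $\mathbf S$, the two elements are uniform on $Q'\cap\mathcal G_{\mathbf c}$ and $Q'\cap\mathcal G_{\mathbf c'}$ respectively. Replacing $Q$ by the random box $Q'$ therefore preserves both uniform laws on average.

At most one value of $\mathbf S$ gives $Q'=Q$. So if $|Q\cap\mathcal G_{\mathbf c}|\ge2$, the box shrinks with probability at least $1/2$. Start from a box containing both spaces, and iterate until $Q\cap\mathcal G_{\mathbf c}$ is a single element $\mathbf W$. Draw $\mathbf W'$ uniformly from $Q\cap\mathcal G_{\mathbf c'}$. By optional stopping, this couples $\eta_{\mathbf c}$ and $\eta_{\mathbf c'}$.

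Color the edges of $(\mathbf W'-\mathbf W)_+$ red and those of $(\mathbf W-\mathbf W')_+$ blue. There is no closed trail of even length with alternating colors. Otherwise, adding its red edges to $\mathbf W$ and deleting its blue edges would give a second element of $Q\cap\mathcal G_{\mathbf c}$.

At each node $i$, match red edge-ends with blue edge-ends until only $|c_i-c_i'|$ ends remain. This splits the colored edges into $\frac12\|\mathbf c-\mathbf c'\|_1$ alternating trails. No trail visits a node at two positions of the same parity, so each trail visits each node at most twice. A visit uses at most one end of each color. This proves (a).

For (b), apply (a) with $\mathbf c'=\mathbf c-\deg\mathbf H$ and set $\tilde{\mathbf W}=\mathbf W'+\mathbf H$. From $\mathbf W$ to $\tilde{\mathbf W}$, the total decrease in each row is at most $2h$. The total increase is the same, because the degrees agree. ∎

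Part (a) gives
$$|\beta_i(\mathbf c)-\beta_i(\mathbf c')|\le\|\mathbf c-\mathbf c'\|_1.\tag{2.3}$$
Part (b) gives $\mathbb E[w_e\mid w_e\ge t]\le\omega_e+2t$. Hence, for every feasible sequence,
$$\mathbb E[w_e\mathbb 1(w_e\ge t)]\le q_e(t)(\omega_e+2t),\qquad\mathbb P(w_e<t)\le\frac{2t}{\omega_e},\qquad\omega_e\le\frac{2\chi_e}{1-\chi_e}.\tag{2.4}$$
The second inequality follows from the first by adding $\mathbb E[w_e\mathbb 1(w_e<t)]\le t(1-q_e(t))$. The third is the first with $t=1$.

*Remark.* Chodrow [6] conjectured that raising two degrees by one changes each $\beta_i$, and also $\psi$, by at most 1. By (2.3), the statement about $\beta_i$ holds with the constant 2, and this constant is sharp. For a star with $k$ leaves, raising the degrees of two leaves creates one uniformly placed edge between leaves, and lowers $\beta_1$ by $2-4/k$. The constant 1 also fails for $\psi$, which equals $1$ at $(2,2,0,0)$ and $8/3$ at $(2,2,1,1)$.

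### 2.3. Collapsed Degrees and Condensed Pairs

**Lemma 2.5.** *Let $\mathbf d$ be feasible, with $n$ large enough that $4\le r\le n$.*

*(a) If $i<j$ and $k\notin\{i,j\}$, then $w_{ik}$ stochastically dominates $w_{jk}$. Hence $\beta_n=\min_i\beta_i$.*

*(b) We have $\beta_n\ge\frac18\min\{d_n,(m-d_1)/n,n\}-5$.*

*(c) Every condensed pair contains node 1 or is contained in $\{1,\dots,r\}$.*

*Proof.* (a) We compare $N(\mathbf d-t\mathbf 1_{ik})$ with $N(\mathbf d-t\mathbf 1_{jk})$. Fix $w_{ij}$ and the multiplicities of all pairs avoiding $i$ and $j$. This determines the sums $s_\ell=w_{i\ell}+w_{j\ell}$. The number of completions is a coefficient of the symmetric unimodal polynomial $\prod_\ell(1+z+\dots+z^{s_\ell})$. It is thus nonincreasing in the absolute difference between the degrees of $i$ and $j$. Finally, $|d_i-d_j-t|\le|d_i-d_j+t|$.

(b) If $\chi_{1n}\le3/4$, then (a) and (2.4) give $d_n\le8\beta_n$. Suppose that $\chi_{1n}>3/4$. Sum the identity $\mathbb E[x_{1n}x_{2k}]=\mathbb E[x_{12}x_{nk}]$ over $k\notin\{1,2,n\}$. By Lemma 2.4(b), this gives $\beta_n\ge\frac34(\beta_2-4)$.

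If $\chi_{23}\le3/4$, then $2(m-d_1)\le8n\beta_2$, again by (a) and (2.4). Otherwise, for $k\ge4$,
$$\chi_{2k}\ge\mathbb E[x_{2k}x_{13}]=\mathbb E[x_{23}x_{1k}]\ge1/2,$$
so $\beta_2\ge(n-3)/2$. Each case gives the bound.

(c) Let $e=\{i,j\}$ with $2\le i<j$, $j>r$ and $\omega_e>L$. By (a), both $\omega_{1,j-1}$ and $\omega_{2j}$ are at least $\omega_e$. For $t=\lfloor\omega_e/8\rfloor$, equations (2.2) and (2.4) give
$$\mathbb P(w_{j-1,j}\ge t)\ge\mathbb P(w_{1,j-1}\ge t,\ w_{2j}\ge t)\ge1/2.$$
Thus $\omega_{j-1,j}\ge\omega_e/32$. By (a), the same bound holds for every pair in $\{1,\dots,j\}$, so $e$ is not condensed. ∎

Under (1.3), we therefore have
$$K\triangleq\beta_n/\log n\longrightarrow\infty.$$
The next lemma is Chodrow's calculation of $\chi_{ij}$, with Lemma 2.4 in place of his conjecture.

**Lemma 2.6.** *If $\beta_*=\min_k\beta_k(\mathbf c)$ exceeds a suitable absolute constant, then for every pair $e$,*
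$$\chi_e(\mathbf c)=(1+O(1/\beta_*))\,f_e(\boldsymbol\beta(\mathbf c)).$$

*Proof.* We suppress $\mathbf c$ and write $e=\{i,j\}$. Sum (2.2), with $t=1$, over ordered pairs of distinct $k,\ell\notin e$. By Lemma 2.4(b), the left side is $\chi_e(2\psi+O(n))$. The right side is $\mathbb E[b_ib_j]+O(\beta_i+\beta_j)$, and
$$\mathbb E[b_ib_j]=\sum_k\chi_{ik}\,\mathbb E[b_j\mid x_{ik}=1]=\beta_i(\beta_j+O(1)).$$
Since $2\psi\ge n\beta_*$, the result follows. ∎

For the rest of the article we assume (1.3) and abbreviate $f_e=f_e(\boldsymbol\beta)$. In particular, $f_e\le2$ for large $n$.

## 3. A Dynamical Approach to the Joint Distribution

Revealing entries one at a time would leave a multigraph with forbidden pairs, to which the estimates above do not all apply. We instead reveal only lower bounds on entries.

### 3.1. The Removal Process

A *block* $(e,t)$ consists of $t\ge1$ parallel edges on $e$. *Removing* it changes the residual degree sequence from $\mathbf c$ to $\mathbf c-t\mathbf 1_e$. We use two kinds of moves.

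- The *removal process* is the continuous-time Markov chain $(\mathbf c_\tau)$ that removes each block $(e,t)$ at rate $q_e(t;\mathbf c_\tau)$.
- A *step at node $i$*, allowed when $c_i>0$, removes one block $(e,t)$ with $e\ni i$, chosen with probability $q_e(t;\mathbf c)/c_i$.

These probabilities sum to one because $\sum_{e\ni i}\omega_e(\mathbf c)=c_i$. The moves resemble the recursive method for sampling integer partitions [22].

**Lemma 3.1.** *(a) Start from a feasible $\mathbf c$ and perform any adaptively chosen sequence of these moves. The removed blocks, together with a uniform multigraph on the residual degrees, have law $\eta_{\mathbf c}$.*

*(b) Run the removal process from $\mathbf c$ until time $\tau$, and then draw $\mathbf R_\tau\sim\eta_{\mathbf c_\tau}$. Then $\mathbf R_\tau$ has the law of the entrywise minimum $\mathbf W\wedge\mathbf G$. Here $\mathbf W\sim\eta_{\mathbf c}$, and the entries of $\mathbf G$ are independent of each other and of $\mathbf W$, with $\mathbb P(g_e\ge t)=\mathrm e^{-t\tau}$.*

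*Proof.* One step at $i$, followed by a uniform completion, produces a given $\mathbf W\in\mathcal G_{\mathbf c}$ with probability
$$\sum_{e\ni i}\sum_{t=1}^{w_e}\frac{q_e(t;\mathbf c)}{c_i\,N(\mathbf c-t\mathbf 1_e)}=\frac1{N(\mathbf c)}.$$
A jump of the removal process is a step at a node chosen with probability $c_i/2m(\mathbf c)$. Part (a) follows by induction.

For (b), draw $\mathbf W\sim\eta_{\mathbf c}$, stack the edges on each pair, and give every edge an exponential clock of rate one. When the clock of a remaining edge rings, delete that edge and all edges above it. The multigraph left at time $\tau$ has the law of $\mathbf W\wedge\mathbf G$.

Each available block is deleted at rate one, and the total rate depends only on the residual degrees. A history of deleted blocks with sum $\mathbf H$ therefore has the same likelihood for every $\mathbf W\ge\mathbf H$. Given the history, the remainder is uniform, and $(e,t)$ is deleted at rate $q_e(t;\mathbf c_\tau)$. So the history is that of the removal process. ∎

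For the rest of this section the process starts at $\mathbf d$. Part (b) gives
$$\mathbb E[q_e(t;\mathbf c_\tau)]=q_e(t)\,\mathrm e^{-t\tau}.\tag{3.1}$$
This explains our strategy. Suppose the rates were exactly $\chi_e^t\mathrm e^{-t\tau}$. The numbers of blocks $(e,t)$ would then be independent Poisson variables with means $\chi_e^t/t$, and their total size on $e$ would be exactly geometric.

### 3.2. Concentration

The following lemma uses the method of bounded size-bias couplings [1, 15].

**Lemma 3.2.** *Let $U(\mathbf W)=\sum_{\mathbf H}a_{\mathbf H}\mathbb 1(\mathbf W\ge\mathbf H)$, where $a_{\mathbf H}\ge0$ and each $\mathbf H$ has at most $h$ edges. Suppose that $U(\mathbf W')-U(\mathbf W)\le\lambda D(\mathbf W,\mathbf W')$ for all $\mathbf W,\mathbf W'$. With $\mu=\mathbb E[U(\mathbf R_\tau)]$ and $0<\alpha<1$,*
$$\mathbb P\big(|\mathbb E_{\mathbf c_\tau}[U]-\mu|>\alpha\mu\big)\le2\exp\Big(-\frac{\alpha^2\mu}{9\lambda h}\Big).$$

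*Proof.* Given $\mathbf R_\tau\ge\mathbf H$, the matrix $\mathbf R_\tau$ has the law of $\tilde{\mathbf W}\wedge(\mathbf G+\mathbf H)$, with $\tilde{\mathbf W}$ as in Lemma 2.4(b). Under this coupling, conditioning increases $U$ by at most $\gamma=3\lambda h$.

Let $\Phi(z)=\mathbb E[\mathrm e^{zU(\mathbf R_\tau)}]$. Then
$$\Phi'(z)=\sum_{\mathbf H}a_{\mathbf H}\,\mathbb P(\mathbf R_\tau\ge\mathbf H)\,\mathbb E[\mathrm e^{zU(\mathbf R_\tau)}\mid\mathbf R_\tau\ge\mathbf H].$$
This is at most $\mu\mathrm e^{\gamma z}\Phi(z)$ for $z\ge0$, and at least that quantity for $z\le0$. Integrating gives $\log\Phi(z)\le\mu(\mathrm e^{\gamma z}-1)/\gamma$ for all real $z$. By Jensen's inequality, the same bound holds for the moment generating function of $\mathbb E_{\mathbf c_\tau}[U]$. The Poisson Chernoff bounds finish the proof. ∎

### 3.3. Removal Rates

Define
$$\theta_e\triangleq\log(1+1/\omega_e),\qquad\kappa_e\triangleq1/(1+\omega_e)\le\theta_e.$$
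A geometric variable of mean $\omega_e$ is at least $t$ with probability $\mathrm e^{-t\theta_e}$.

**Proposition 3.3.** *Fix $L\ge32$ and $\tau_1>0$. There are numbers $\alpha_e>0$ with*
$$\max_e\ \alpha_e\log\min\{2+\omega_e,n\}\to0\tag{3.2}$$
*such that the following holds for large $n$. Put*
$$q_e^\pm(t,\tau)=\exp\Big(-t(\theta_e+\tau)\pm\alpha_e\big(1+t(\kappa_e+\tau)\big)\Big).$$
*For each non-condensed $e$, each $\tau\le\tau_1$, and each $t\ge1$ with $t(\kappa_e+\tau)\le20\log n$,*
$$\mathbb P\big(q_e^-(t,\tau)\le q_e(t;\mathbf c_\tau)\le q_e^+(t,\tau)\big)\ge1-n^{-20}.$$
*For condensed $e$, we replace $\omega_e$ by $L$ in (3.2), $\theta_e$ and $\kappa_e$, and assert only the lower bound. Furthermore, uniformly over all pairs and with their true means,*
$$\chi_e=(1+o(1))\frac{\omega_e}{1+\omega_e}.\tag{3.3}$$

*Proof.* Constants may depend on $L$ and $\tau_1$. Call an event *overwhelming* if its failure probability is smaller than every fixed power of $1/n$, uniformly in $e,t,\tau$. Call $e$ *light* if $1+\omega_e\le100L$, and *heavy* otherwise. Set
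$$T=T(\tau)=\Big\lceil\frac1{100L(\kappa_e+\tau)}\Big\rceil,\qquad\alpha=\begin{cases}\log^{-5/4}n+K^{-1/4}&e\text{ light},\\ \log^{-5/4}n&e\text{ heavy}.\end{cases}$$
Then $T\asymp1/(\kappa_e+\tau)$, and $T=1$ for light pairs.

*Step 1: blocks of size at most $T$.* Let $e$ be non-condensed, let $1\le t\le T$, and let $C$ be any constant. We claim that, on an overwhelming event,
$$q_e(t;\mathbf c_\tau-s\mathbf 1_e)=(1+O(\alpha))\,q_e(t)\,\mathrm e^{-t\tau}>0\tag{3.4}$$
for all $0\le s\le CT\log n$ such that $\mathbf c_\tau-s\mathbf 1_e$ is feasible.

Apply Lemma 3.2 to $U=b_i$, with $h=\lambda=1$. On an overwhelming event,
$$\beta_i(\mathbf c_\tau)=(1+O(K^{-1/4}))\,\beta_i\,\mathrm e^{-\tau}\qquad\text{for all }i.\tag{3.5}$$
By (2.3), this remains true after subtracting $s\mathbf 1_e$ with $s=O(\log n)$, if the result is feasible. Applying Lemma 2.6 there and at $\mathbf d$ gives, for every pair,
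$$\chi_e(\mathbf c_\tau-s\mathbf 1_e)=(1+O(K^{-1/4}))\,\chi_e\,\mathrm e^{-\tau}>0.\tag{3.6}$$
This proves (3.4) for light pairs.

Now let $e=\{i,j\}$ be heavy and non-condensed. Choose a set $S\supset e$ of $r$ nodes, all of whose pairs have mean at least $\omega_e/L$. Let $g(w)=T^{-1}\sum_{a=0}^{T-1}\mathbb 1(w\ge a)$, and define
$$A=\sum_{k,\ell}g(w_{ik}-t)\,g(w_{j\ell}-t)\,g(w_{k\ell}),\qquad B=\sum_{k,\ell}g(w_{ik})\,g(w_{j\ell})\,g(w_{k\ell}-t).$$
The sums run over distinct $k,\ell\in S\setminus e$. Deleting $t$ edges from each of $ik$ and $j\ell$, and adding $t$ edges to $k\ell$, matches the nonzero terms of $A$ with those of $B$. Therefore
$$\sum_{\mathbf W\in\mathcal G_{\mathbf c}}A(\mathbf W)=\sum_{\mathbf W\in\mathcal G_{\mathbf c-t\mathbf 1_e}}B(\mathbf W).\tag{3.7}$$

Both statistics satisfy the hypotheses of Lemma 3.2 with $h=6T$ and $\lambda=3r/T$. Since $T\le\omega_e/(40L)$, inequality (2.4) shows that each pair in $S$ has multiplicity at least $2T$ with probability at least $9/10$. In $\mathbf R_\tau$, three given pairs all have this property with probability at least $\frac7{10}\mathrm e^{-6T\tau}$, which is bounded below. So the means $\mu_A$ and $\mu_B$ of $A(\mathbf R_\tau)$ and $B(\mathbf R_\tau)$ have order $r^2$.

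Since $\alpha^2r\ge\log^{3/2}n$, there is an overwhelming event on which $\mathbb E_{\mathbf c_\tau}[A]$ and $\mathbb E_{\mathbf c_\tau}[B]$ are within a factor $1\pm\alpha$ of $\mu_A$ and $\mu_B$. By Lemma 2.4(a), subtracting $O(T\log n)\mathbf 1_e$ changes these expectations by $O(r\log n)=O(\alpha r^2)$.

On this event, (3.7) shows that $\mathbf c_\tau-(s+t)\mathbf 1_e$ is feasible whenever $\mathbf c_\tau-s\mathbf 1_e$ is, and that
$$q_e(t;\mathbf c_\tau-s\mathbf 1_e)=(1+O(\alpha))\,\mu_A/\mu_B.$$
Taking expectations at $s=0$ and using (3.1) identifies the right side, and proves (3.4).

*Step 2: the law of $w_e$.* At $\tau=0$, statement (3.4) is deterministic. Let $T_0=T(0)$, define $\theta'$ by $q_e(T_0)=\mathrm e^{-T_0\theta'}$, and put $\varphi(t)=\log q_e(t)+t\theta'$. Since $q_e(s+t)=q_e(s)\,q_e(t;\mathbf d-s\mathbf 1_e)$,
$$\varphi(s+t)=\varphi(s)+\varphi(t)+O(\alpha)\qquad(t\le T_0,\ s\le CT_0\log n).$$
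Let $t_*$ maximize $|\varphi|$ on $\{0,\dots,T_0\}$. As $\varphi(T_0)=0$, we have $|\varphi(2t_*)|\le|\varphi(t_*)|+O(\alpha)$. We also have $\varphi(2t_*)=2\varphi(t_*)+O(\alpha)$. Hence $\varphi(t_*)=O(\alpha)$, and iteration gives
$$\log q_e(t)=-t\theta'+O(\alpha(1+t/T_0))\qquad(t\le CT_0\log n).\tag{3.8}$$

Markov's inequality gives $q_e(t)\le1/2$ at $t=\lceil2\omega_e\rceil=O(T_0)$. So $T_0\theta'$ is bounded below by a positive constant. At $t_1=T_0\lceil\log n\rceil$, it follows that $q_e(t_1)\le n^{-\nu}q_e(T_0)\le n^{-\nu}\chi_e$ for a constant $\nu>0$. By (2.4) and $\chi_eT_0=O(\omega_e)$, we obtain $\sum_{t>t_1}q_e(t)=O(\alpha\omega_e)$.

Summing the probabilities in (3.8) over $t\le t_1$ now yields $\omega_e=(1+O(\alpha))/(\mathrm e^{\theta'}-1)$. Therefore $\theta'=\theta_e+O(\alpha\kappa_e)$, and
$$\log q_e(t)=-t\theta_e+O(\alpha)\qquad(t\le T_0).\tag{3.9}$$

*Step 3: larger blocks.* Write $t=aT+t'$ with $0\le t'<T$. Then
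$$q_e(t;\mathbf c_\tau)=q_e(t';\mathbf c_\tau-aT\mathbf 1_e)\prod_{k=0}^{a-1}q_e(T;\mathbf c_\tau-kT\mathbf 1_e).$$
Apply (3.4) for the two sizes $T$ and $t'$, and then (3.9). On an overwhelming event,
$$\log q_e(t;\mathbf c_\tau)=-t(\theta_e+\tau)+O(\alpha(1+t/T)).$$
This proves the assertion for non-condensed pairs, with $\alpha_e$ a constant multiple of $\alpha$. That choice satisfies (3.2).

For $\omega_e\le L$, equation (3.9) at $t=1$ gives (3.3). For $\omega_e>L$, both $\chi_e$ and $\omega_e/(1+\omega_e)$ lie in $[1-2/L,1]$, by (2.4). Since $L$ is arbitrary, (3.3) holds uniformly.

Finally, a condensed pair has $\chi_e\ge(1-o(1))L/(1+L)$ by (3.3). Multiplying (3.6) over $s<t$ gives the required lower bound. ∎

## 4. Construction of the Coupling

### 4.1. The Sparse Remainder

The rates stop being concentrated once the residual degrees fall below $\log n$. However, by a large fixed time $\tau_1$ the remainder is so sparse that we can afford to lose a constant factor on it.

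Call a feasible $\mathbf c$ *$\rho$-sparse* if $\mathbf c\le\rho\boldsymbol\beta$ and $m(\mathbf c)\ge\rho\psi/100$.

**Lemma 4.1.** *There are absolute constants $\rho_*>0$ and $C_1$ such that, for large $n$, every $\rho$-sparse $\mathbf c$ with $\rho\le\rho_*$ satisfies*
$$\mathbb P_{\mathbf c}(\mathbf W\ge\mathbf H)\le\prod_e(C_1\rho f_e)^{h_e}\qquad\text{for all }\mathbf H.$$

The proof is in Appendix A. We also need the spread lemma of Frankston, Kahn, Narayanan and Park [12] in the form of a coupling. Appendix B derives this form by the argument of Mossel, Niles-Weed, Sun and Zadik [21].

**Lemma 4.2.** *Let $A$ be a random subset of a finite set, with $|A|<2^s$ and $\mathbb P(A\supseteq S)\le\prod_{x\in S}p_x$ for all $S$. Let $\Lambda\ge64$, and suppose $0<\Lambda p_x\le1/2$ for all $x$. Then $A$ can be coupled with independent Poisson variables $P_x$ of means $2s\Lambda p_x$ so that $A\subseteq\{x:P_x\ge1\}$ with probability $1-O(\Lambda^{-1/4})$.*

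Lemma 4.2 loses a factor of order $\log n$. Before applying it, we must therefore shrink the remainder by a larger factor, while keeping every residual degree in proportion.

**Proposition 4.3.** *There is an absolute constant $C_2$ with the following property. Fix a sufficiently small $\rho_0>0$, and let $\mathbf c$ be feasible with $\mathbf c\le\rho_0\boldsymbol\beta$ and $m(\mathbf c)\ge\rho_0\psi/5$. Then $\mathbf W\sim\eta_{\mathbf c}$ can be coupled with independent Poisson variables $P_e(t)$ of means $(C_2\rho_0f_e)^t$ so that*
$$w_e\le\sum_{t\ge1}tP_e(t)\quad\text{for all }e$$
*with probability $1-O(\rho_0)-o(1)$, uniformly in $\mathbf c$. The implied constant is absolute.*

*Proof.* Put $\rho_j=2^{-j}\rho_0$, and let $J$ be the first index with $\rho_J\beta_n\le\sqrt K$. Then
$$\rho_J\beta_n>\sqrt K/2,\qquad\rho_J\log n\le K^{-1/2}.$$
For $j=0,\dots,J-1$, stage $j$ has two parts.

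1. Run the removal process for time $\log2$.
2. While $m(\mathbf c)\ge\rho_j\psi/100$ and some node has $c_i>\rho_{j+1}\beta_i$, make a step at the first such node.

Abort if $m(\mathbf c)<\rho_j\psi/100$ at the end of the stage. If we do not abort, every sequence met in stage $j$ is $\rho_j$-sparse, and the last is $\rho_{j+1}$-sparse. In every case we finish with a uniform completion, so the output has law $\eta_{\mathbf c}$ by Lemma 3.1(a).

*Aborting is unlikely.* Suppose stage $j$ starts at $\mathbf c$ and part 1 ends at $\mathbf c'$. In the clock construction of Lemma 3.1, each clock rings with probability $1/2$. So $c_i'$ is dominated by $\mathrm{Bin}(c_i,1/2)$, and
$$\mathbb E[(c_i'-c_i/2)_+]\le\sqrt{c_i}.$$
An edge whose clock has not rung can be deleted only if it is not at the bottom of its stack. By Lemma 4.1, the expected number of edges that are not at the bottom is
$$\sum_e\sum_{t\ge2}q_e(t;\mathbf c)=O(\rho_j^2\psi).$$
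Hence $\mathbb E[(m(\mathbf c)/2-m(\mathbf c'))_+]=O(\sqrt{\rho_j\psi}+\rho_j^2\psi)$.

Part 2 makes at most $(c_i'-c_i/2)_++1$ steps at $i$. Each selects $(e,t)$ with probability at most
$$\frac{(C_1\rho_jf_e)^t}{\rho_{j+1}\beta_i}\le\frac{2(C_1\rho_0f_e)^t}{\rho_0\beta_i}.\tag{4.1}$$
Since $\sum_{e\ni i}f_e\le\beta_i$, each step removes $O(1)$ edges in conditional expectation. So part 2 removes $O(\sum_i\sqrt{\rho_j\beta_i})$ edges in expectation.

Let $\xi_j$ be the number of edges left after $j$ stages, divided by $\rho_j\psi$. Conditionally on any history in which stage $j$ is begun, we have shown that
$$\mathbb E[(\xi_j-\xi_{j+1})_+]=O\big(\rho_j+(\rho_j\beta_n)^{-1/2}\big).$$
These bounds sum to $O(\rho_0+K^{-1/4})$. We start with $\xi_0\ge1/5$ and abort only if some $\xi_{j+1}<1/50$. By Markov's inequality, this has probability $O(\rho_0)+o(1)$.

*Dominating the removed blocks.* Generate part 1 of each stage by thinning an independent Poisson process. Unless we abort, its rates are at most $(C_1\rho_jf_e)^t$. Over all stages, its block counts are thus dominated by independent Poisson variables with means $2(C_1\rho_0f_e)^t$.

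For part 2, give each node $i$ its own Poisson process, in which blocks $(e,t)$ with $e\ni i$ arrive at the rate on the right of (4.1). To make a step at $i$, advance this process, thinned to the rates $q_e(t;\mathbf c)/c_i$, until a block is accepted. Each step takes an independent exponential time of mean one.

Over all stages there are at most $\rho_0\beta_i$ steps at $i$. Since $\rho_0\beta_n/\log n\to\infty$, with probability $1-o(1)$ no node $i$ uses more than time $2\rho_0\beta_i$. Counting both endpoints, these block counts are dominated by independent Poisson variables with means $8(C_1\rho_0f_e)^t$.

*Dominating the completion.* The final sequence is $\rho_J$-sparse. Encode its uniform completion as the set $A=\{(e,w_e):w_e\ge1\}$, which has fewer than $n^2$ elements. By Lemma 4.1, we may apply Lemma 4.2 with
$$p_{(e,t)}=(C_1\rho_Jf_e)^t,\qquad s=\lceil2\log_2n\rceil,\qquad\Lambda=K^{1/4}.$$
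Since $s\Lambda\rho_J\to0$, the resulting Poisson means are at most $(C_1\rho_0f_e)^t$. They do not depend on the earlier stages, so these variables are independent of the earlier ones. Adding the three families proves the proposition with $C_2=11C_1$. ∎

### 4.2. From Blocks to Geometric Variables

The last lemma, proved in Appendix C, converts approximate block counts into stochastic domination.

**Lemma 4.4.** *Let $\theta>0$ and $\omega=1/(\mathrm e^\theta-1)$. Let $P(t)$ be independent Poisson variables with means $(1+a_t)\mathrm e^{-t\theta}/t$, where $a_t\ge-1$ and $\gamma=\sum_t|a_t|/t\le1/10$. Then $\sum_ttP(t)$ lies stochastically between geometric variables with means $\mathrm e^{-6\gamma}\omega$ and $\mathrm e^{6\gamma}\omega$.*

*Proof of Theorem 2.2.* The location of the condensed pairs is Lemma 2.5(c). For those pairs we replace $\omega_e$ by $L$ and read only the lower bounds in what follows. Fix a small $\delta>0$ and put $\tau_1=\log(1/\delta)$.

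*The process up to time $\tau_1$.* For each block $(e,t)$, take an independent unit-rate Poisson process of points $(\tau,u)\in[0,\tau_1]\times[0,\infty)$. Generate the removal process from $\mathbf d$ by removing $(e,t)$ at each point with $u\le q_e(t;\mathbf c_{\tau-})$. Let $P_e^\pm(t)$ count the points with $u\le q_e^\pm(t,\tau)$. For each sign, these are independent Poisson variables, and integration gives
$$\mathbb E[P_e^+(t)]\le(1+3\alpha_e)\frac{\mathrm e^{-t(\theta_e-\alpha_e\kappa_e)}}t,\qquad\mathbb E[P_e^-(t)]\ge(1-2\alpha_e)(1-\delta^t)\frac{\mathrm e^{-t(\theta_e+\alpha_e\kappa_e)}}t.\tag{4.2}$$

Call $(e,t)$ *small* if $t\kappa_e\le n^{-6}$, *large* if $t\kappa_e>10\log n$, and *medium* otherwise.

The number of removed copies of a medium block lies between $P_e^-(t)$ and $P_e^+(t)$ unless some point is classified inconsistently. By the compensation formula, the expected number of such points is
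$$\int_0^{\tau_1}\mathbb E\Big[\big(q_e(t;\mathbf c_\tau)-q_e^+(t,\tau)\big)_++\big(q_e^-(t,\tau)-q_e(t;\mathbf c_\tau)\big)_+\Big]\,d\tau.$$
For $t\tau\le10\log n$, the integrand is at most $n^{-20}$ by Proposition 3.3. For other $\tau$, it is at most $2\mathrm e^{-t\tau}$ by (3.1). The integral is thus $O(n^{-10}/t)$. For each $e$, the sum of $1/t$ over medium blocks is $O(\log n)$. Hence, with probability $1-o(1)$, all medium counts lie within their bounds.

On a non-condensed pair, a large block can be removed only if $w_e\kappa_e>10\log n$. This has probability at most $n^{-9}$, by Proposition 3.3 at $\tau=0$.

By (3.1), the expected number of removed copies of $(e,t)$ is at most $1/t$. The small blocks on $e$ therefore have expected total size at most $n^{-6}/\kappa_e$. With probability $1-o(1)$, their total size is at most $\Delta_e\triangleq\lfloor n^{-3}/\kappa_e\rfloor$ for every $e$.

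*The remainder.* By (3.5) and (3.6), with probability $1-o(1)$ the sequence $\mathbf c=\mathbf c_{\tau_1}$ has $\beta_i(\mathbf c)=(1+o(1))\delta\beta_i$ and $\chi_e(\mathbf c)\le2\delta$ for all $i$ and $e$. Then (2.4) gives $\mathbf c\le4\delta\boldsymbol\beta$, while $m(\mathbf c)\ge\psi(\mathbf c)\ge4\delta\psi/5$.

Apply Proposition 4.3 with $\rho_0=4\delta$. If its hypotheses fail, sample the remainder and the variables $P_e(t)$ independently. The law of the $P_e(t)$ does not depend on the past, so they are independent of the $P_e^\pm(t)$. By Lemma 2.6 and (3.3), on non-condensed pairs their means are at most $(8C_2\delta)^t\mathrm e^{-t\theta_e}$.

*Comparison with geometric variables.* Put $\theta_e^\pm=\theta_e\mp4\alpha_e\kappa_e$ and
$$a_t^+=3\alpha_e\mathbb 1(n^{-6}<t\kappa_e\le1)+t(8C_2\delta)^t,\qquad a_t^-=-3\alpha_e\mathbb 1(n^{-6}<t\kappa_e\le1)-\delta^t.$$
We construct Poisson variables $Q_e^\pm(t)$ with means $(1+a_t^\pm)\mathrm e^{-t\theta_e^\pm}/t$, independent for each sign.

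By (4.2), we can obtain $Q_e^+(t)$ by adding independent Poisson variables to $P_e^+(t)+P_e(t)$ for medium blocks, and to $P_e(t)$ for other blocks. When $t\kappa_e>1$, the factor $1+3\alpha_e$ in (4.2) is absorbed by the change of exponent.

Similarly, we obtain $Q_e^-(t)$ by thinning $P_e^-(t)$ for medium blocks, and sample it independently for other blocks. On each pair, these extra large blocks have expected number $O(n^{-10})$. The extra small blocks have expected total size at most $n^{-6}/\kappa_e$.

Let $Y_e^\pm=\sum_ttQ_e^\pm(t)$. With probability $1-O(\delta)-o(1)$,
$$Y_e^--\Delta_e\le w_e\le Y_e^++\Delta_e\qquad\text{for all }e.$$
By (3.2), $\sum_t|a_t^\pm|/t=O(\delta)+o(1)$. Also, $1/(\mathrm e^{\theta_e^\pm}-1)=(1+O(\alpha_e))\omega_e$. If $\delta$ is small in terms of $\epsilon$, Lemma 4.4 lets us replace $Y_e^\pm$ in these inequalities by geometric variables of means $(1\pm\epsilon/2)\omega_e$. We do this separately for each pair, which preserves independence.

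It remains to absorb $\Delta_e$, which is zero unless $1+\omega_e\ge n^3$. A geometric variable of mean $\omega$ can be written as $\lfloor E/\log(1+1/\omega)\rfloor$, with $E$ standard exponential. For such a pair, changing the mean from $(1\pm\epsilon/2)\omega_e$ to $(1\pm\epsilon)\omega_e$ moves the variable by at least $E\epsilon\omega_e/4-1$. This is at least $\Delta_e$ except with probability $O(n^{-3})$, so a union bound applies.

We have constructed the sandwich with probability $1-O(\delta)-o(1)$. The three marginal laws do not depend on $\delta$, so letting $\delta\to0$ sufficiently slowly completes the proof. ∎

## 5. Estimation of the Weights

*Proof of Theorem 2.3.* Let
$$z_i=\frac{\beta_i}{\sqrt{\sum_k\beta_k}},\qquad\hat z_i=\frac{\hat\beta_i}{\sqrt{\sum_k\hat\beta_k}},\qquad\phi_i=\log\frac{\hat z_i}{z_i}.$$
Write $z(U)=\sum_{i\in U}z_i$ and $Z=\sum_iz_i$. Note that $z_i/Z\le1/\beta_n\to0$. By Lemma 2.6 and (3.3), there is $\alpha\to0$ such that
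$$\pi_{ij}\triangleq\frac{\omega_{ij}}{1+\omega_{ij}}\in[\mathrm e^{-\alpha}z_iz_j,\ \mathrm e^{\alpha}z_iz_j],\qquad\text{while}\qquad\hat\pi_{ij}\triangleq\frac{\hat\omega_{ij}}{1+\hat\omega_{ij}}=\hat z_i\hat z_j.$$
Both quantities are less than one. So at most one node has $\hat z_i>1$, and at most one has $z_i>\mathrm e^\alpha$.

Fix $\lambda_0>0$. Call $\lambda\in[\lambda_0/4,2\lambda_0]$ *admissible* if it differs by more than $\alpha$ from $|\phi_i|$ at each of those exceptional nodes. For admissible $\lambda$, put $U=\{i:|\phi_i|>\lambda\}$ and $g_i=\operatorname{sgn}(\phi_i)\mathbb 1(i\in U)$. Since both mean matrices have row sums $\mathbf d$,
$$\sum_{i<j}(\hat\omega_{ij}-\omega_{ij})(g_i+g_j)=0.\tag{5.1}$$

We first bound the negative terms. If $g_i+g_j\ne0$, it has the sign of $\phi_i+\phi_j$. A negative term therefore requires $|\phi_i+\phi_j|\le\alpha$. In that case exactly one of $i,j$ lies in $U$, and $\phi_i,\phi_j$ have opposite signs and absolute values within $\alpha$ of $\lambda$.

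Say $\phi_i>0$. Admissibility gives $z_i\le\mathrm e^{\alpha-\lambda}$ and $z_j\le\mathrm e^\alpha$. So $\pi_{ij}$ is bounded away from one, and $|\hat\omega_{ij}-\omega_{ij}|=O(\alpha z_iz_j)$. The negative terms of (5.1) thus total $O(\alpha\,z(U)Z)$ in absolute value.

On the other hand, suppose $i\in U$, $j\ne i$ and $g_i\phi_j\ge-\lambda/2$. The corresponding term is at least $|\hat\pi_{ij}-\pi_{ij}|\ge\nu z_iz_j$, where $\nu>0$ depends only on $\lambda_0$.

First take an admissible $\lambda\le\lambda_0/2$. If either $\{i:\phi_i>\lambda\}$ or $\{i:\phi_i<-\lambda\}$ had $z$-weight at least $Z/2$, the positive terms would total at least a constant multiple of $Z^2$. This contradicts (5.1) for large $n$.

Now take an admissible $\lambda\ge\lambda_0$. By the previous paragraph, for each $i\in U$ the nodes $j$ with $g_i\phi_j\ge-\lambda/2$ have weight at least $Z/2$. The positive terms then total at least a constant multiple of $z(U)Z$, so (5.1) forces $U=\emptyset$. Since $\lambda_0$ was arbitrary, $\max_i|\phi_i|\to0$. As $\hat\beta_i=\hat z_i\sum_k\hat z_k$, this proves (a), and also gives $\pi_e=(1+o(1))\hat\pi_e$ uniformly.

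For (b), apply Theorem 2.2 with $\epsilon/3$ and $L=32/\epsilon$, and collapse all three multigraphs. On a non-condensed pair, the outer edge probabilities lie between $(1-\epsilon/3)\pi_e$ and $(1+\epsilon/3)\pi_e$. On a condensed pair, the lower probability is at least $1-\epsilon$, while $(1+\epsilon)\hat\pi_e\ge1$. Independent deletions and additions of edges now give (1.4).

For (c), the $\hat\pi_e$ are bounded away from one, so $\omega_e=(1+o(1))\hat\omega_e$. Choose $L$ larger than all the means, so that no pair is condensed, and apply Theorem 2.2 with $\epsilon/2$. ∎

## 6. Discussion

Under (1.3), the approximations (1.1) extend from single entries to the joint distribution. With probability $1-o(1)$, every monotone statistic of the collapsed graph lies between its values on two explicit Chung–Lu graphs. This applies simultaneously to distances, cuts, subgraph counts and the spectral radius.

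When no pair is condensed, the same holds for monotone statistics of the multiplicities, such as weighted wedge and triangle counts. It also covers spreading processes in which each parallel edge transmits independently with probability $p$. Thinning preserves both the sandwich and the geometric family. The transmission graph therefore lies between graphs with independent edges of probabilities $p(1\pm\epsilon)\omega_e/(1+p(1\pm\epsilon)\omega_e)$.

The results have limits. They are asymptotic, and our constants are too large to give numerical guarantees on data. On pairs of unbounded mean, Theorem 2.2 uses the exact mean $\omega_e$, since Section 5 identifies it with $\hat\omega_e$ only when it is bounded. We also do not describe the joint law of the condensed entries.

Finally, the removal process needs only (2.1) and fixed row sums. It is thus available for directed multigraphs and contingency tables, where it would be natural to seek corresponding sandwich theorems.

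## Appendix A. Proof of Lemma 4.1

We first show that every feasible $\mathbf a$ satisfies
$$N(\mathbf a)\ge m(\mathbf a)!\Big/\prod_ia_i!.\tag{A.1}$$
Give node $i$ a set of $a_i$ labeled stubs. Repeatedly match the first free stub of a node of largest residual degree to any free stub of another node. If $k$ edges remain to be formed, there are at least $k$ choices. Any third node has residual degree at most $(2k-1)/2$, so the residual sequence stays feasible. This produces at least $m(\mathbf a)!$ loopless matchings. Each multigraph arises from at most $\prod_ia_i!$ of them, proving (A.1).

Put $M=\rho\psi$ and $z_i=\beta_i\sqrt{\rho/2\psi}$. Then $z_iz_j=\rho f_{ij}\le2\rho$ for $i\ne j$, and $\sum_{i<j}z_iz_j\le M$. Let $\mathbf a\le\rho\boldsymbol\beta$ be feasible, and write $\mathbf z^{\mathbf a}=\prod_iz_i^{a_i}$. Since $a_i\le z_i\sqrt{2M}$, inequality (A.1) gives
$$N(\mathbf a)\mathbf z^{\mathbf a}\ge\Big(\frac{m(\mathbf a)}{2\mathrm eM}\Big)^{m(\mathbf a)}\ge\mathrm e^{-2M}.\tag{A.2}$$
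With $\lambda=1/(4\rho)>1$, summing over all multigraphs gives
$$N(\mathbf a)\mathbf z^{\mathbf a}\,\mathbb E_{\mathbf a}\big[\lambda^{m(\mathbf a)-y}\big]\le\prod_{i<j}\Big(1+\frac{z_iz_j}{1-\lambda z_iz_j}\Big)\le\mathrm e^{2M}.\tag{A.3}$$

Together with (2.1), these bounds show that $\mathbb P_{\mathbf c}(\mathbf W\ge\mathbf H)\le\mathrm e^{4M}\prod_e(\rho f_e)^{h_e}$. This suffices when $\mathbf H$ has at least $M/200$ edges.

Otherwise, remove the edges of $\mathbf H$ one at a time. We may assume that every sequence $\mathbf a$ met is feasible, and each has $m(\mathbf a)\ge M/200$. By (A.2), (A.3) and Jensen's inequality,
$$m(\mathbf a)-\psi(\mathbf a)\le4M/\log\lambda.$$
So $\psi(\mathbf a)\ge M/400$ if $\rho_*$ is small enough.

Suppose the next edge removed is $e=\{i,j\}$. Summing (2.2) as in Lemma 2.6 gives
$$\chi_e(\mathbf a)\big(2\psi(\mathbf a-\mathbf 1_e)-2a_i-2a_j\big)\le a_ia_j\le2M\rho f_e.$$
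Since $a_i,a_j\le\rho n=o(M)$, we conclude that $\chi_e(\mathbf a)\le800\rho f_e$. Multiplying these bounds completes the proof. ∎

## Appendix B. Proof of Lemma 4.2

Let $V$ contain each $x$ independently with probability $v_x=\Lambda p_x$, and write $v^S=\prod_{x\in S}v_x$. We prove the following by induction on $s$. If $|A|\le k<2^s$, then $A$ can be coupled with independent copies $V_1,\dots,V_s$ of $V$ so that
$$\mathbb P(A\not\subseteq V_1\cup\dots\cup V_s)\le2\sum_{j=1}^k(4/\Lambda)^{j/4}.\tag{B.1}$$
The lemma follows, since $(1-v_x)^s\ge\mathrm e^{-2sv_x}$. The case $k=0$ is trivial.

Let $\pi$ be the law of $A$. Take $V_1$ independent of $A$, put $Y=A\cup V_1$, and draw a fresh sample $A'$ from the conditional law of $A$ given $Y$. Then $A'$ has law $\pi$, and $A'\setminus V_1\subseteq A\cap A'$.

The likelihood ratio of $Y$ with respect to $V$ is $Z(Y)=\sum_{a\subseteq Y}\pi(a)/v^a$. In particular, $\mathbb P(Z(Y)\le\zeta)\le\zeta$. Given $Y$, a set $a'\subseteq Y$ is chosen with probability $\pi(a')/(v^{a'}Z(Y))$. Therefore
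$$\mathbb P(|A\cap A'|\ge k/2)\le\zeta+\frac1\zeta\sum_{|a\cap a'|\ge k/2}\frac{\pi(a)\pi(a')}{v^{a\cap a'}}\le\zeta+\frac{2^k\Lambda^{-k/2}}\zeta.$$
For the last inequality, fix $a$ and apply the hypothesis to each of the at most $2^k$ possible intersections. With $\zeta=(4/\Lambda)^{k/4}$, the bound is $2(4/\Lambda)^{k/4}$.

Let $B=A'\setminus V_1$ if this set has fewer than $k/2$ elements, and let $B=\emptyset$ otherwise. We have $B\subseteq A$, and $A$ is independent of $V_1$. So, conditionally on $V_1$, the set $B$ satisfies the hypothesis with size bound $\lceil k/2\rceil-1$.

By induction, we can couple $B$ conditionally with $V_2,\dots,V_s$, whose joint law does not depend on $V_1$. This proves (B.1) for $A'$, which has the law of $A$. ∎

## Appendix C. Proof of Lemma 4.4

Let $p=\mathrm e^{-\theta}$ and $Y=\sum_ttP(t)$. The generating function of $Y$ is
$$\frac{1-p}{1-pz}\exp\Big(\sum_t\frac{a_tp^t(z^t-1)}t\Big).$$
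Consequently,
$$\frac{\mathbb P(Y=k)}{(1-p)p^k}=\exp\Big(-\sum_t\frac{a_tp^t}t\Big)\sum_{j=0}^k[z^j]\exp\Big(\sum_t\frac{a_tz^t}t\Big).$$
The first factor lies in $[\mathrm e^{-\gamma},\mathrm e^\gamma]$, and the second differs from one by at most $\mathrm e^\gamma-1$. The ratio therefore lies in $[\mathrm e^{-3\gamma},\mathrm e^{3\gamma}]$.

It follows that, for each $k\ge1$, the log-odds of $\{Y\ge k\}$ differ by at most $6\gamma$ from $\log(p^k/(1-p^k))$. The derivative of the latter with respect to $\log\omega$ is $k(1-p)/(1-p^k)\ge1$. Multiplying the geometric mean by $\mathrm e^{\pm6\gamma}$ thus bounds every tail probability of $Y$ from the required side. ∎
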